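# The Bauschke–Wang representer generically fails to be autoconjugate in every nonreflexive space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bauschke–Wang representer $\mathcal B_A$ of a maximally monotone operator $A$. It is autoconjugate in reflexive spaces, but Aragón Artacho, Borwein, Martín-Márquez and Yao showed that this fails for certain skew operators on spaces such as $c_0$. We prove that it fails in every nonreflexive Banach space, and that it does so for subdifferentials. Indeed, for a Baire-generic nonexpansive convex function $f$, no equivalent norm makes $\mathcal B_{\partial f}$, its closure or its conjugate autoconjugate. We also compute $\mathcal B_A$ for all maximally monotone linear relations. This replaces the constant $1/\sqrt2$ in the earlier theorem by the sharp constant $1$.

## 1 Introduction

Bauschke and Wang [3] attached to each maximally monotone operator $A$ on a reflexive space an explicit autoconjugate function $\mathcal B_A$. By [1, Theorem 4.11], their formula can fail without reflexivity. That theorem needs a special continuous linear map from $X^*$ into $X$, together with a smallness condition that depends on the norm. The operator it produces is not of Gossez's type (D).

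We show that none of these features is needed. Our main result, Theorem 4.3, applies to every nonreflexive space and to all its equivalent norms at once. It shows that the formula fails for the subdifferential of a typical Lipschitz convex function.

### 1.1 Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$, and $\mathbb N:=\{1,2,\dots\}$. We give $Z:=X\times X^*$ the norm $\|(x,x^*)\|:=(\|x\|^2+\|x^*\|^2)^{1/2}$ and write
$$[(x,x^*),(y,y^*)]:=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad q(x,x^*):=\langle x,x^*\rangle .$$
Thus $q(z-w)=q(z)-[z,w]+q(w)$ and $|q(z)|\le\frac12\|z\|^2$.

An operator $A:X\rightrightarrows X^*$ is *monotone* if $q(z-w)\ge0$ for all $z,w$ in its graph $\operatorname{gra}A$. It is *maximally monotone* if, in addition, no strictly larger graph has this property. It is a *linear relation* if $\operatorname{gra}A$ is a subspace, and *skew* if moreover $q=0$ on $\operatorname{gra}A$. The subdifferential $\partial f$ of a continuous convex function is maximally monotone [15].

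For an extended-real-valued function $H$ on $Z$, put
$$H^\#(z):=\sup_{w\in Z}\{[z,w]-H(w)\},\qquad z\in Z.$$
This is the transposed conjugate $H^{*\intercal}$ of [1], restricted to $Z$. The operation reverses order, and $H^{\#\#}\le H$. We call $H$ *autoconjugate* if $H=H^\#$, and a *representer* for $A$ if $\operatorname{gra}A=\{H=q\}$. The *Fitzpatrick function* of $A$ is
$$F_A(z):=\sup_{a\in\operatorname{gra}A}\{[z,a]-q(a)\}.$$

### 1.2 Structure of this paper

Section 2 recalls the earlier results and gives an estimate for $\mathcal B_A^\#$. In Section 3 we construct a subdifferential counterexample in an arbitrary nonreflexive space. In Section 4 we show that the counterexample survives perturbation, and deduce the main theorem. Section 5 treats linear relations and ends with a characterization of reflexivity.

## 2 Autoconjugate representers & kernel averages

**Fact 2.1 (Fitzpatrick).** (See [9].) *Let $A$ be maximally monotone. Then $q\le F_A\le F_A^\#$, and both $F_A$ and $F_A^\#$ are representers for $A$.*

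Autoconjugate representers exist in every Banach space, by a nonconstructive argument of Svaiter [17]; see also Penot [13]. In reflexive spaces, Penot and Zălinescu [14] found a formula for one under a constraint qualification. The following formula needs no such qualification:
$$\mathcal B_A(z):=\inf_{y\in Z}\left\{\tfrac12F_A(z+y)+\tfrac12F_A^\#(z-y)+\tfrac12\|y\|^2\right\}.\tag{1}$$

**Fact 2.2 (Bauschke and Wang).** (See [3, Theorem 5.7].) *If $X$ is reflexive and $A$ is maximally monotone, then $\mathcal B_A$ is an autoconjugate representer for $A$.*

The known counterexamples come from the next construction.

**Fact 2.3 (Bauschke, Borwein, Wang and Yao).** (See [2, Theorem 3.7].) *Let $R:X^*\to X$ be linear and continuous, and suppose that $e\in X^{**}\setminus X$ satisfies $\langle Rx^*,x^*\rangle=\langle e,x^*\rangle^2$ for all $x^*\in X^*$. Then*
$$\operatorname{gra}T:=\{(-Rx^*,x^*)\mid \langle e,x^*\rangle=0\}$$
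*defines a maximally monotone skew operator that is not of type (D). The function $F_T$ is the indicator function of $\{(-Rx^*,x^*)\mid x^*\in X^*\}$.*

**Fact 2.4 (Aragón Artacho, Borwein, Martín-Márquez and Yao).** (See [1, Theorem 4.11].) *In Fact 2.3, assume that $\|e\|<1/\sqrt2$. Then $\mathcal B_T>\mathcal B_T^\#$ at every point $(-Rx^*,x^*)$ with $\langle e,x^*\rangle\ne0$.*

We know of no later extension of Fact 2.4. It leaves three questions open.

> Does Fact 2.2 hold in some nonreflexive space? Does it hold in all spaces for well-behaved operators, such as subdifferentials? Can it be rescued by adapting the norm to the operator?

We shall answer all three negatively. To treat the last one, call $\kappa:Z\to[0,+\infty]$ a *kernel* if $\kappa(0)=0$ and $\kappa\ge c\|\cdot\|^s$ for some $c>0$ and $s>1$. Following the kernel averages of [3], let $\mathcal B_A^\kappa$ be given by (1) with $\kappa(y)$ in place of $\frac12\|y\|^2$. Formula (1) for any equivalent norm on $X$ is of this form.

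For $a\in\operatorname{gra}A$, Fact 2.1 gives $\mathcal B_A^\kappa\ge[a,\cdot]-q(a)$, with equality at $a$. Hence $\mathcal B_A^\kappa$ is proper. We also set
$$\omega_\kappa(r):=\sup_{y\in Z}\{r\|y\|-\kappa(y)\},\qquad r\ge0.$$
Then $\omega_\kappa(r)$ is at most a constant multiple of $r^{s/(s-1)}$. For the kernel in (1), $\omega_\kappa(r)\le r^2/2$.

We say that a proper function $H$ on $Z$ is *defective* if
$$H^\#(z_+)+H^\#(z_-)<[z_+,z_-]\quad\text{for some }z_+,z_-\in Z.\tag{2}$$
This kind of failure cannot be repaired by taking closures or conjugates.

**Lemma 2.5.** *Let $H$ be defective. If $K\le H^\#$ or $K\ge H^{\#\#}$, then $K$ is not autoconjugate. In particular, none of $H$, $H^\#$, $H^{\#\#}$ and the lower semicontinuous hull of $H$ is autoconjugate.*

*Proof.* Suppose that $K=K^\#$. If $K\ge H^{\#\#}$, then $K=K^\#\le H^{\#\#\#}\le H^\#$. So $K\le H^\#$ in both cases, and
$$H^\#(z_+)\ge K^\#(z_+)\ge[z_+,z_-]-K(z_-)\ge[z_+,z_-]-H^\#(z_-),$$
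contrary to (2). ∎

Our tool for verifying (2) is the following estimate.

**Lemma 2.6.** *Let $A$ be maximally monotone, $\kappa$ a kernel and $\mathcal U$ an ultrafilter on $\mathbb N$. Let $z\in Z$, $\beta\in\mathbb R$ and $r\ge0$. Suppose that bounded sequences $(u_k)$ in $Z$ and $(v_k)$ in $\operatorname{gra}A$ satisfy:*

(i) *$\frac12F_A(u_k)+\frac12q(v_k)\le\beta$ for all $k$ in some member of $\mathcal U$;*

(ii) *$\lim_{\mathcal U}[\frac12(u_k+v_k),w]=[z,w]$ for all $w\in Z$;*

(iii) *$|\lim_{\mathcal U}[\frac12(v_k-u_k),y]|\le r\|y\|$ for all $y\in Z$.*

*Then $(\mathcal B_A^\kappa)^\#(z)\le\beta+\omega_\kappa(r)$.*

*Proof.* Fix $w,y\in Z$. By the definitions,
$$F_A(w+y)\ge[v_k,w+y]-q(v_k),\qquad F_A^\#(w-y)\ge[u_k,w-y]-F_A(u_k).$$
Averaging and passing to the limit along $\mathcal U$ gives
$$\tfrac12F_A(w+y)+\tfrac12F_A^\#(w-y)\ge[z,w]-r\|y\|-\beta.$$
Add $\kappa(y)$ and take the infimum over $y$. We obtain $\mathcal B_A^\kappa(w)\ge[z,w]-\beta-\omega_\kappa(r)$ for every $w\in Z$. ∎

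## 3 A subdifferential counterexample

In this section and the next, $X$ is nonreflexive. This hypothesis is used only through the following result.

**Fact 3.1 (James).** (See [11].) *Let $Y$ be a nonreflexive Banach space. There are a sequence $(p_k)$ in $B_Y$ and a bounded sequence $(y_k^*)$ in $Y^*$ such that $\langle p_l,y_k^*\rangle=1$ for $l\ge k$ and $\langle p_l,y_k^*\rangle=0$ for $l<k$.*

Fix $x_0\in X$ and $\varphi\in X^*$ with $\langle x_0,\varphi\rangle=1$. Apply Fact 3.1 to the nonreflexive space $Y:=\ker\varphi$. Extend each $y_k^*$ to $X$ by setting $\langle x_0,y_k^*\rangle:=0$; the extended sequence is still bounded.

Put $\sigma_k:=(-1)^k$. Fix free ultrafilters $\mathcal U_+$ and $\mathcal U_-$ on $\mathbb N$ that contain the set of even numbers and the set of odd numbers, respectively.

**Lemma 3.2.** *For all $\alpha,\beta\in\mathbb R$ there is a bounded sequence $(h_k^{\alpha,\beta})$ in $X^*$ that converges weak\* to $0$ along both $\mathcal U_+$ and $\mathcal U_-$, and satisfies*
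$$\langle x_0,h_k^{\alpha,\beta}\rangle=0,\qquad
\langle p_l,h_k^{\alpha,\beta}\rangle=\begin{cases}0,&l<k;\\ \alpha,&l=k;\\ \beta,&l>k.\end{cases}$$

*Proof.* The functionals $\alpha y_k^*+(\beta-\alpha)y_{k+1}^*$ take the required values. Their weak\* limits along $\mathcal U_+$ and $\mathcal U_-$ exist by the Banach–Alaoglu theorem, and both limits vanish at $x_0$ and at every $p_l$. Subtract the first limit from the even terms and the second from the odd terms. ∎

Let $\gamma_k:=h_k^{20,2}$ and $\mu_k:=h_k^{0,2}$. For $k\in\mathbb N$ define
$$\begin{aligned}
a_k&:=3\sigma_kx_0+p_k,&\qquad a_k^*&:=-3\sigma_k\varphi+\gamma_k,\\
x_k&:=3\sigma_kx_0-p_k,&\qquad x_k^*&:=-3\sigma_k\varphi-\mu_k.
\end{aligned}\tag{3}$$
Fix $L\ge1$ bounding the norms of all the vectors in (3). For all $k,l\in\mathbb N$,
$$\langle a_k,a_k^*\rangle=11,\qquad\langle a_l,a_k^*\rangle\le11,\qquad\langle x_k,x_k^*\rangle=-9.\tag{4}$$
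Moreover,
$$\langle p_n,\gamma_k\rangle+\langle p_k,\mu_n\rangle=2\quad\text{whenever }n\ne k.\tag{5}$$

**Proposition 3.3.** *There is a convex $L$-Lipschitz function $g:X\to\mathbb R$ such that, for every $n\in\mathbb N$, we have $a_n^*\in\partial g(a_n)$ and*
$$\langle a,x_n^*\rangle+2g\Big(\frac{a+x_n}2\Big)-2g(a)\le5,\qquad\forall a\in X.\tag{6}$$

*Proof.* Let $D\subseteq LB_{X^*}$ be the convex hull of all the $a_k^*$ and $x_k^*$. Define
$$\Phi(b):=\max\Big\{8+|\langle x_0,b\rangle|,\ \sup_k\langle a_k,b\rangle\Big\},\qquad
g(x):=\sup_{b\in D}\{\langle x,b\rangle-\Phi(b)\}.$$
Then $g$ is finite, convex and $L$-Lipschitz. Clearly $g(a_n)\le0$. By (4), $\Phi(a_n^*)=11=\langle a_n,a_n^*\rangle$, so $g(x)\ge\langle x-a_n,a_n^*\rangle$ for all $x$. Hence $a_n^*\in\partial g(a_n)$.

Fix $n\in\mathbb N$ and $b\in D$, and let $b':=\frac12(b+x_n^*)\in D$. We claim that
$$2\Phi(b')+\langle x_n,b\rangle\le2\Phi(b)+5.\tag{7}$$
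Write $t:=\sigma_n\langle x_0,b\rangle$ and $b_k:=\langle p_k,b\rangle$, so that $\langle x_n,b\rangle=3t-b_n$. We first note that
$$|t|\le3,\qquad b_n\ge-2,\qquad\tfrac12b_k-b_n\le8+\langle p_k,\mu_n\rangle\quad(k\ne n).\tag{8}$$
These conditions are convex in $b$, so it suffices to check them at the generators of $D$. There the first two are clear. The third is an equality at $b=a_k^*$, by (5). Every other generator has $b_k\le2$ and $b_n\ge-2$, so the left side is at most $3$.

We now prove (7) for each term in the definition of $\Phi(b')$.

*The first term.* Since $2|\langle x_0,b'\rangle|=3-t$,
$$2\big(8+|\langle x_0,b'\rangle|\big)+\langle x_n,b\rangle=19+2t-b_n\le21+2t\le2\Phi(b)+5.$$

*The terms with $\sigma_k=\sigma_n$.* Here $\langle a_k,x_n^*\rangle\le-9$. Also $\langle x_n,b\rangle\le11$ and $\Phi(b)\ge8$. Thus
$$2\langle a_k,b'\rangle+\langle x_n,b\rangle\le\langle a_k,b\rangle+2\le2\Phi(b)+5.$$

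*The terms with $\sigma_k=-\sigma_n$.* Here $k\ne n$, $\langle a_k,b\rangle=b_k-3t$ and $\langle a_k,x_n^*\rangle=9-\langle p_k,\mu_n\rangle$. By (8),
$$\begin{aligned}
2\langle a_k,b'\rangle+\langle x_n,b\rangle&=9+b_k-b_n-\langle p_k,\mu_n\rangle\le17+\tfrac12b_k\\
&=\tfrac12\langle a_k,b\rangle+\tfrac32(8+t)+5\le2\Phi(b)+5.
\end{aligned}$$

This proves (7). Consequently, for $a\in X$,
$$\langle a,x_n^*\rangle+\langle a+x_n,b\rangle-2\Phi(b)\le2\langle a,b'\rangle-2\Phi(b')+5\le2g(a)+5.$$
Taking the supremum over $b\in D$ gives (6). ∎

Inequality (6) controls the Fitzpatrick function. Indeed, if $f:X\to\mathbb R$ is convex and $a^*\in\partial f(a)$, the subgradient inequality gives
$$\langle a,x^*\rangle+\langle x-a,a^*\rangle\le\langle a,x^*\rangle+2f\Big(\frac{a+x}2\Big)-2f(a).\tag{9}$$
The supremum of the left side over $(a,a^*)\in\operatorname{gra}\partial f$ is $F_{\partial f}(x,x^*)$.

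**Theorem 3.4 (Explicit counterexample).** *Let $X$ be nonreflexive, let $g$ be as in Proposition 3.3, and let $z_\pm:=\pm(3x_0,-3\varphi)$. Then $\mathcal B_{\partial g}$ is defective, and*
$$\mathcal B_{\partial g}^\#(z_\pm)\le\tfrac{17}2<\tfrac{19}2\le\mathcal B_{\partial g}^{\#\#}(z_\pm)\le\mathcal B_{\partial g}(z_\pm).$$

*Proof.* Let $u_k:=(x_k,x_k^*)$ and $v_k:=(a_k,a_k^*)\in\operatorname{gra}\partial g$. Then $F_{\partial g}(u_k)\le5$ by (6) and (9), and $q(v_k)=11$. Also,
$$\tfrac12(u_k+v_k)=\big(3\sigma_kx_0,\,-3\sigma_k\varphi+\tfrac12(\gamma_k-\mu_k)\big),\qquad
\tfrac12(v_k-u_k)=\big(p_k,\tfrac12(\gamma_k+\mu_k)\big).$$
By Lemma 3.2, we may apply Lemma 2.6 along $\mathcal U_\pm$ with $z=z_\pm$, $\beta=8$ and $r=1$. This gives $\mathcal B_{\partial g}^\#(z_\pm)\le\frac{17}2$. Since $[z_+,z_-]=18$, inequality (2) holds, and $\mathcal B_{\partial g}^{\#\#}(z_\pm)\ge18-\mathcal B_{\partial g}^\#(z_\mp)\ge\frac{19}2$. ∎

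## 4 Generic failure under all renormings

Let $\mathcal L(X)$ be the set of convex $1$-Lipschitz functions $f:X\to\mathbb R$, with the topology of uniform convergence on bounded sets. This topology is induced by the complete metric
$$\sum_{j\ge1}2^{-j}\min\Big\{1,\sup_{jB_X}|f-\tilde f|\Big\}.$$

We shall insert a small copy of $g$ into an arbitrary member of $\mathcal L(X)$. When $g$ is shrunk by a factor $\varepsilon$, the gain in (2) is proportional to $\varepsilon$, while the cost of the kernel is of higher order. To handle nearby functions we use the following result.

**Fact 4.1 (Brøndsted and Rockafellar).** (See [7].) *Let $f:X\to\mathbb R$ be continuous and convex, let $(x,x^*)\in Z$ and let $\nu>0$. Suppose that $f(a)\ge f(x)+\langle a-x,x^*\rangle-\nu^2$ for all $a\in X$. Then $(x+d,x^*+d^*)\in\operatorname{gra}\partial f$ for some $d\in\nu B_X$ and $d^*\in\nu B_{X^*}$.*

For an integer $n\ge2$, put
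$$\delta_n:=\frac1n,\qquad\eta_n:=\frac1{8Ln},\qquad\varepsilon_n:=\frac{2^{-n}}L,\qquad\nu_n:=\frac{\varepsilon_n\eta_n}5.$$
For each $f_0\in\mathcal L(X)$, fix $\xi_0\in\partial f_0(0)\subseteq B_{X^*}$ and define
$$\begin{aligned}
(S_nf_0)(x):={}&(1-2\delta_n)\max\{f_0(x),\ f_0(0)+\langle x,\xi_0\rangle+2\delta_n\}\\
&+\delta_n\max\{0,\|x\|-\delta_n\}+\varepsilon_n\eta_n\,g(x/\varepsilon_n).
\end{aligned}\tag{10}$$
This function is convex, with Lipschitz constant at most $1-2\delta_n+\delta_n+\delta_n/8\le1$. Thus $S_nf_0\in\mathcal L(X)$. The first maximum in (10) lies between $f_0$ and $f_0+2\delta_n$, and the last two terms tend to $0$ uniformly on bounded sets. Hence
$$S_nf_0\to f_0\quad\text{in }\mathcal L(X).\tag{11}$$

**Lemma 4.2 (Stability).** *Let $n\ge2$, and let $f_0,f\in\mathcal L(X)$ satisfy $\sup_{B_X}|f-S_nf_0|<\nu_n^2/2$. Then there are $z_+,z_-\in Z$ such that, for every kernel $\kappa$,*
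$$(\mathcal B_{\partial f}^\kappa)^\#(z_+)+(\mathcal B_{\partial f}^\kappa)^\#(z_-)\le[z_+,z_-]-\varepsilon_n\eta_n+2\omega_\kappa(2\varepsilon_n).$$

*Proof.* We drop the index $n$ from the four parameters. They satisfy
$$\varepsilon L\le\delta\le\tfrac12,\qquad\eta L=\delta/8,\qquad\nu^2<\delta/8,\qquad2\nu^2\le\nu,\qquad\tfrac32\nu\le\varepsilon.$$
For $\|x\|\le\delta$ we have $f_0(x)\le f_0(0)+\|x\|\le f_0(0)+\langle x,\xi_0\rangle+2\delta$. So, with $\xi:=(1-2\delta)\xi_0$ and a constant $c$,
$$S_nf_0=c+\langle\cdot,\xi\rangle+m+\varepsilon\eta\,g(\cdot/\varepsilon).\tag{12}$$
Here $m$ is convex and nonnegative, $m=0$ on $\delta B_X$, and $m\ge\delta(1-\delta)\ge\delta/2$ on the unit sphere. All the points $\varepsilon a_k$ and $\varepsilon x_k$ lie in $\delta B_X$.

*Step 1: localization.* Let $x\in\delta B_X$ and $\|x^*-\xi\|\le\eta L$. We show that
$$f(a)\ge f(x)+\langle a-x,x^*\rangle\quad\text{whenever }\|a\|\ge1.\tag{13}$$
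If $\|a\|=1$, then $\|a-x\|\le\frac32$, and (12) gives
$$f(a)-f(x)-\langle a-x,x^*\rangle\ge m(a)-2\eta L\|a-x\|-\nu^2\ge\frac\delta2-\frac{3\delta}8-\nu^2>0.$$
The left side is convex in $a$ and vanishes at $a=x$. If $\|a\|>1$, the segment from $x$ to $a$ meets the unit sphere, so (13) follows by convexity.

*Step 2: points of the graph.* By (12) and Proposition 3.3, $\xi+\eta a_k^*$ is a subgradient of $S_nf_0$ at $\varepsilon a_k$. The inequality in Fact 4.1, for $f$ and this pair, therefore holds on $B_X$. It holds outside $B_X$ by (13). We obtain
$$v_k:=(\varepsilon a_k+d_k,\ \xi+\eta a_k^*+d_k^*)\in\operatorname{gra}\partial f,\qquad\|d_k\|\le\nu,\quad\|d_k^*\|\le\nu.$$
Both $\varepsilon a_k$ and the second coordinate of $v_k$ have norm at most $1$. Thus, by (4),
$$q(v_k)\le\varepsilon\langle a_k,\xi\rangle+11\varepsilon\eta+2\nu.\tag{14}$$

*Step 3: the Fitzpatrick function.* Let $x:=\varepsilon x_k$ and $x^*:=\xi+\eta x_k^*$. For $(a,a^*)\in\operatorname{gra}\partial f$, we estimate $E:=\langle a,x^*\rangle+\langle x-a,a^*\rangle$.

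If $\|a\|>1$, the subgradient inequality, (13) and (4) give
$$E\le\langle a,x^*\rangle+f(x)-f(a)\le\langle x,x^*\rangle=\langle x,\xi\rangle-9\varepsilon\eta.$$

If $\|a\|\le1$, apply (9) and replace $f$ by $S_nf_0$, with an error of at most $2\nu^2$. Since $m(x)=0$, convexity gives $2m(\frac{a+x}2)-2m(a)\le-m(a)\le0$. Using (12), and (6) at the point $a/\varepsilon$, we get
$$E\le\langle x,\xi\rangle+5\varepsilon\eta+2\nu^2.$$

Hence $F_{\partial f}(x,x^*)\le\langle x,\xi\rangle+5\varepsilon\eta+\nu$. The function $F_{\partial f}(\cdot,x^*)$ is a supremum of affine functions with slopes in $B_{X^*}$. So the point $u_k:=(\varepsilon x_k-d_k,\ \xi+\eta x_k^*)$ satisfies
$$F_{\partial f}(u_k)\le\varepsilon\langle x_k,\xi\rangle+5\varepsilon\eta+2\nu.\tag{15}$$

*Step 4: passage to the limit.* Let $d_\pm^*\in\nu B_{X^*}$ be the weak\* limit of $(d_k^*)$ along $\mathcal U_\pm$, and set
$$z_\pm:=\big(\pm3\varepsilon x_0,\ \xi\mp3\eta\varphi+\tfrac12d_\pm^*\big).$$
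The terms $d_k$ cancel in $u_k+v_k$, so Lemma 2.6(ii) holds along $\mathcal U_\pm$ with $z=z_\pm$. Next,
$$\tfrac12(v_k-u_k)=\big(\varepsilon p_k+d_k,\ \tfrac\eta2(\gamma_k+\mu_k)+\tfrac12d_k^*\big).$$
Since $\varepsilon+\frac32\nu\le2\varepsilon$, Lemma 2.6(iii) holds with $r=2\varepsilon$. By (14), (15) and Lemma 2.6,
$$(\mathcal B_{\partial f}^\kappa)^\#(z_\pm)\le\pm3\varepsilon\langle x_0,\xi\rangle+8\varepsilon\eta+2\nu+\omega_\kappa(2\varepsilon).$$
These two bounds add up to $16\varepsilon\eta+4\nu+2\omega_\kappa(2\varepsilon)$.

On the other hand, $\|3\varepsilon x_0\|=\frac\varepsilon2\|a_k+x_k\|\le1$, and so
$$[z_+,z_-]=18\varepsilon\eta+\tfrac12\langle3\varepsilon x_0,d_-^*-d_+^*\rangle\ge18\varepsilon\eta-\nu.$$
The result follows because $5\nu=\varepsilon\eta$. ∎

We can now prove our main result.

**Theorem 4.3 (Generic failure).** *Let $X$ be a nonreflexive Banach space. There is a dense $G_\delta$ set $\mathcal G\subseteq\mathcal L(X)$ such that $\mathcal B_{\partial f}^\kappa$ is defective for every $f\in\mathcal G$ and every kernel $\kappa$.*

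*In particular, if $f\in\mathcal G$ and $X$ carries any equivalent norm, then none of $\mathcal B_{\partial f}$, its lower semicontinuous hull, $\mathcal B_{\partial f}^\#$ and $\mathcal B_{\partial f}^{\#\#}$ is autoconjugate.*

*Proof.* For $n\ge2$, the set
$$\mathcal O_n:=\bigcup_{f_0\in\mathcal L(X)}\Big\{f\in\mathcal L(X)\ \Big|\ \sup_{B_X}|f-S_nf_0|<\nu_n^2/2\Big\}$$
is open. By (11), $\bigcup_{n\ge N}\mathcal O_n$ is dense for every $N\ge2$. The Baire category theorem shows that
$$\mathcal G:=\bigcap_{N\ge2}\ \bigcup_{n\ge N}\mathcal O_n$$
is a dense $G_\delta$ set.

Let $f\in\mathcal G$, and let $\kappa$ be a kernel with exponent $s>1$. Then
$$\frac{\omega_\kappa(2\varepsilon_n)}{\varepsilon_n\eta_n}=O\big(n\,2^{-n/(s-1)}\big)\to0.$$
Since $f\in\mathcal O_n$ for infinitely many $n$, one such $n$ satisfies $2\omega_\kappa(2\varepsilon_n)<\varepsilon_n\eta_n$. By Lemma 4.2, $\mathcal B_{\partial f}^\kappa$ is defective. The last assertion follows from Lemma 2.5. ∎

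**Remark 4.4.** The operators in Theorem 4.3 have full domain and bounded range. Like all subdifferentials of continuous convex functions, they are of type (D) and have the autoconjugate representer $(x,x^*)\mapsto f(x)+f^*(x^*)$. Thus no combination of these properties can replace reflexivity in Fact 2.2. ◇

## 5 Linear relations

In this section $X$ is again an arbitrary Banach space.

### 5.1 An exact formula and the sharp constant

For a maximally monotone linear relation $A$, set
$$\mathcal C_A:=2F_A-q,\qquad\rho_A(z):=\inf_{a\in\operatorname{gra}A}\left\{q(z-a)+\tfrac12\|z-a\|^2\right\}\in[0,+\infty[.$$
For continuous linear operators on reflexive spaces, $\mathcal C_A$ is the representer that Bauschke, Wang and Yao [4, Theorem 3.1] proved equal to $\mathcal B_A$. In general, the two differ by $\rho_A$. The formula for $F_A^\#$ in the proof below is known in reflexive spaces [5].

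**Theorem 5.1.** *Let $A$ be a maximally monotone linear relation. Then $\mathcal C_A$ is an autoconjugate representer for $A$, and*
$$\mathcal B_A=\mathcal C_A+\rho_A.$$
*Moreover, $\mathcal B_A$ is autoconjugate if and only if $\rho_A=0$ on $\operatorname{dom}F_A$.*

*Proof.* Put $M:=\operatorname{gra}A$ and
$$\Delta(z):=F_A(z)-q(z)=\sup_{a\in M}\{-q(z-a)\}.$$
By Fact 2.1, $\Delta\ge0$, with equality exactly on $M$. So $\mathcal C_A=q+2\Delta$ is a representer for $A$.

Because $M$ is a subspace, $\Delta$ is invariant under translation by $M$, and $\Delta(tz)=t^2\Delta(z)$ for $t\ne0$. Taking infima over $a,a'\in M$ in the identity
$$q(z-u-a)+q(z+u-a')=2q\Big(z-\frac{a+a'}2\Big)+2q\Big(u-\frac{a'-a}2\Big)$$
gives
$$\Delta(z-u)+\Delta(z+u)=2\Delta(z)+2\Delta(u).\tag{16}$$
For $j\in\{1,2\}$, replacing $u$ by $u+a$ and taking the supremum over $a\in M$ yields
$$(q+j\Delta)^\#(z)-q(z)=\sup_{u\in\operatorname{dom}\Delta}\{-q(z-u)-j\Delta(u)\}=\sup_{u\in\operatorname{dom}\Delta}\{\Delta(z-u)-j\Delta(u)\}.\tag{17}$$
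If $\Delta(z)=+\infty$, then (17) is $+\infty$, as the choice $u=0$ shows. Suppose that $\Delta(z)<+\infty$.

For $j=2$, the supremum in (17) is at most $2\Delta(z)$ by (16), and this value is attained at $u=-z$. Thus $\mathcal C_A^\#=\mathcal C_A$.

For $j=1$, the choice $u=-tz$ with $t>0$ gives the value $(1+2t)\Delta(z)$. Hence $F_A^\#=+\infty$ outside $M$, while $F_A^\#=q$ on $M$.

So only the points $y=z-a$ with $a\in M$ contribute to (1). For these,
$$\tfrac12F_A(z+y)+\tfrac12q(z-y)=\tfrac12\Delta(2z-a)+q(z)+q(y)=\mathcal C_A(z)+q(y).$$
This proves that $\mathcal B_A=\mathcal C_A+\rho_A$.

If $\rho_A=0$ on $\operatorname{dom}F_A$, then $\mathcal B_A=\mathcal C_A$ is autoconjugate. Conversely, if $\mathcal B_A$ is autoconjugate, then $\mathcal C_A\le\mathcal B_A=\mathcal B_A^\#\le\mathcal C_A^\#=\mathcal C_A$, so $\rho_A=0$ on $\operatorname{dom}F_A$. ∎

**Remark 5.2.** The condition $\rho_A\equiv0$ is Simons' *quasidensity*. It holds for every maximally monotone operator of type (D) [12, 16]. Thus $\mathcal B_A$ is autoconjugate for linear relations of type (D), and the counterexamples of Sections 3 and 4 are necessarily nonlinear. ◇

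Theorem 5.1 turns Fact 2.4 into an exact statement.

**Corollary 5.3.** *In the setting of Fact 2.3, let*
$$\lambda:=\inf\left\{\tfrac12\|Ry^*\|^2+\tfrac12\|y^*\|^2\ \middle|\ \langle e,y^*\rangle=1\right\}.$$
*Then $\lambda\ge1$ and, for all $x^*\in X^*$,*
$$\mathcal B_T(-Rx^*,x^*)=\lambda\langle e,x^*\rangle^2,\qquad\mathcal B_T^\#(-Rx^*,x^*)=\lambda^{-1}\langle e,x^*\rangle^2.$$
*The function $\mathcal B_T$ is autoconjugate if and only if $\lambda=1$. The conclusion of Fact 2.4 holds whenever $\|e\|<1$.*

*Proof.* Let $z:=(-Rx^*,x^*)$ and $\alpha:=\langle e,x^*\rangle$. Then $\mathcal C_T(z)=\alpha^2$. The set $z-\operatorname{gra}T$ consists of the points $(-Ry^*,y^*)$ with $\langle e,y^*\rangle=\alpha$, and $q=-\alpha^2$ on it. Hence $\rho_T(z)=(\lambda-1)\alpha^2$. Theorem 5.1 now gives $\lambda\ge1$, the first formula and the criterion.

By polarization, $[z,(-Ry^*,y^*)]=-2\alpha\langle e,y^*\rangle$. Since $\operatorname{dom}\mathcal B_T=\operatorname{dom}F_T$,
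$$\mathcal B_T^\#(z)=\sup_{t\in\mathbb R}\{-2\alpha t-\lambda t^2\}=\alpha^2/\lambda.$$

Finally, $\langle e,y^*\rangle=1$ implies $\|y^*\|\ge1/\|e\|$ and $\|Ry^*\|\ge1/\|y^*\|$. The function $t^2+t^{-2}$ increases for $t\ge1$. So $\|e\|<1$ gives $\lambda\ge\frac12(\|e\|^2+\|e\|^{-2})>1$. ∎

**Example 5.4 (The constant $1$ is sharp).** As in [2, Example 4.1], take $X:=c_0$, $e:=(1,1,\dots)$ and
$$(Rx^*)_n:=x_n^*+2\sum_{i>n}x_i^*,\qquad x^*\in\ell^1.$$
The hypotheses of Fact 2.3 hold, and $\|e\|=1$. For $y^*:=(1,0,0,\dots)$ we have $\langle e,y^*\rangle=\|y^*\|=\|Ry^*\|=1$. Hence $\lambda=1$, and $\mathcal B_T$ is autoconjugate although $T$ is not of type (D). ◇

### 5.2 A characterization of reflexivity

Linear counterexamples also exist in every nonreflexive space. The triangular pattern used below goes back to Gossez [10] and appears in [2, 8]. James' sequences allow us to use it without the map $R$.

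**Proposition 5.5.** *If $X$ is nonreflexive, there is a maximally monotone linear relation $A$ for which $\mathcal B_A$ is not autoconjugate.*

*Proof.* With the notation of Lemma 3.2, put $w_k:=(p_k,-h_k^{1,2})$. Then $[w_k,w_l]=-2$ for all $k,l$. Let
$$W:=\{z\in Z\mid[z,w_k]=0\text{ for all }k\},\qquad V:=\operatorname{span}\{w_k-w_1\mid k\in\mathbb N\}.$$
We have $V\subseteq W$ and $q=0$ on $V$. By Zorn's lemma, choose a subspace $M$ that is maximal subject to $V\subseteq M\subseteq W$ and $q\ge0$ on $M$. Let $A$ be the monotone linear relation with graph $M$.

Suppose that $z\in Z$ satisfies $q(z-a)\ge0$ for all $a\in M$. Then $[z,v]\le q(z)$ for all $v\in V$, so $[z,\cdot]$ vanishes on $V$. Hence $z=z_0+tw_1$, where $t:=-\frac12[z,w_1]$ and $z_0\in W$. For $a\in M$,
$$0\le q(z-a)=q(z_0-a)-t^2.$$
Thus $q\ge0$ on $M+\mathbb Rz_0$, which forces $z_0\in M$. The choice $a=z_0$ then gives $t=0$. So $z\in M$, and $A$ is maximally monotone.

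Since $M\subseteq W$, we have $F_A(w_1)=0$. Let $a\in M$ and write $w_1-a=(y,y^*)$. Then $q(w_1-a)=-1+q(a)\ge-1$, and
$$\langle p_k,y^*\rangle-\langle y,h_k^{1,2}\rangle=[w_1-a,w_k]=-2\quad\text{for all }k.$$
The limit along $\mathcal U_+$ shows that $\|y^*\|\ge2$. Therefore $\rho_A(w_1)\ge1$, and Theorem 5.1 applies. ∎

**Corollary 5.6 (Reflexivity).** *For a Banach space $X$, the following are equivalent.*

(i) *$X$ is reflexive.*

(ii) *$\mathcal B_A$ is autoconjugate for every maximally monotone operator $A$.*

(iii) *$\mathcal B_A$ is autoconjugate for every maximally monotone linear relation $A$.*

(iv) *$\mathcal B_{\partial f}$ is autoconjugate for every Lipschitz convex function $f$.*

(v) *The functions $f\in\mathcal L(X)$ for which some equivalent norm makes $\mathcal B_{\partial f}$ autoconjugate form a nonmeagre set.*

*Proof.* Fact 2.2 gives (i)⇒(ii), and (ii) implies both (iii) and (iv). The Baire category theorem gives (iv)⇒(v). Proposition 5.5 gives (iii)⇒(i), and Theorem 4.3 gives (v)⇒(i). ∎

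## 6 Concluding comments

The reflexivity hypothesis in the theorem of Bauschke and Wang is necessary, even for Lipschitz convex functions and even when the norm may depend on the function. For an individual operator, type (D) is neither sufficient (Theorem 3.4) nor necessary (Example 5.4) for $\mathcal B_A$ to be autoconjugate. Theorem 5.1 gives the exact condition for linear relations; we do not know a comparable criterion for nonlinear operators.

The paper [1] also records the question of whether the sum theorem needs reflexivity. Yang [18] has since shown that the sum theorem can fail without it; see also Boţ [6]. Our proofs do not use those results.
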